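# Testing and Estimation from Multiple Data Providers: Graph Criteria and Optimal Query Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of several data providers returns samples from an unknown distribution on $n$ points, conditioned on a fixed subset. Join two points when some provider covers both. Kleinberg, Saberi, Tan and Velegkas (2026) proved that the distribution is learnable exactly when this graph is complete, at a worst-case cost of $\widetilde\Theta(n^2/\varepsilon^2)$ queries. They asked which graph-theoretic conditions permit distribution testing and property estimation.

We characterize the continuous properties that can be estimated. For symmetric properties, the answer depends only on vertex connectivity. We also determine worst-case costs up to constant factors. Uniformity testing costs $\Theta(nD/\varepsilon^2)$ queries when the graph has diameter $D$. Closeness testing and entropy estimation need a complete graph, and then cost $\Theta(n/\varepsilon^2)$ and $\Theta(n\log^2 n/\varepsilon^2)$. The main tool is a coalescence procedure that draws an exact sample from the unconditioned distribution with $O(n)$ expected queries, for every family of providers whose graph is complete. This cost is also optimal.

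## 1 Introduction

Data often come from sources that each see only part of a population. An analyst may not need the whole population distribution. She may only want to know whether it has changed, whether it is balanced, or how large its entropy is. Which patterns of overlap between the sources let her find out, and does it cost less than learning the distribution?

Kleinberg et al. (2026) model this situation by an unknown distribution $p$ on $[n]$ and a known family $\mathcal S$ of subsets. A query to $S\in\mathcal S$ returns a sample from $p(\cdot\mid S)$, and no other access is available. The *co-occurrence graph* joins two points that lie in a common set. They show that PAC learning is possible if and only if this graph is complete, with worst-case cost $\widetilde\Theta(n^2/\varepsilon^2)$. Their conclusion asks for the graph-theoretic conditions under which an arbitrary $\mathcal S$ supports distribution testing or property estimation.

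We answer this question and its quantitative counterpart. Simulating ordinary samples does not by itself give the right costs, because one sample can require $\Omega(n)$ queries. At that price and at constant accuracy, the optimal i.i.d. algorithms would use order $n^{3/2}$ queries for uniformity (Paninski, 2008), $n^{5/3}$ for closeness (Chan et al., 2014), and $n^2/\log n$ for entropy (Valiant and Valiant, 2011).

Our starting point is the simulation theorem of Xu (2026), which builds on the perfect sampler of Fotakis et al. (2022). The answer to a pair query defines a random map that preserves $p$ and merges the two points. Xu observes that, for uniformly chosen pairs, these maps coalesce after $O(n^2)$ queries whatever $p$ is. We carry this distribution-free coalescence over to arbitrary provider sets and reduce its cost to $O(n)$. Work on conditional testing (Chakraborty et al., 2013; Canonne et al., 2015; Narayanan, 2021; Kamath, 2026) assumes unrestricted sets, or structured sets together with ordinary samples, so its algorithms do not apply here. Connectivity conditions for identifiability go back to Vardi (1985). The appendix credits the other tools we use.

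We obtain three groups of results.

- **Graph criteria for testing and estimation.** A continuous property is estimable if and only if it is unchanged when the connected components of the support are reweighted. If the graph has vertex connectivity $\kappa$, a symmetric continuous property is estimable if and only if it is constant on distributions with at most $n-\kappa$ atoms. We also give exact criteria for identity and closeness testing.

- **Exact sampling at linear cost.** Every family with a complete graph admits an exact sampler using $O(n)$ expected queries, with no assumption on $p$. In particular, $O(n)$ adaptive Bradley–Terry comparisons suffice for a perfect sample.

- **Optimal worst-case costs.** Uniformity testing costs $\Theta(nD/\varepsilon^2)$ at diameter $D$. On complete graphs, identity and closeness testing cost $\Theta(n/\varepsilon^2)$, and entropy estimation costs $\Theta(n\log^2n/\varepsilon^2)$. Distance estimation costs $n/\varepsilon^2$ up to a factor of $\log^2(1/\varepsilon)$. At fixed accuracy, every symmetric Lipschitz property has nearly linear cost.

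Whenever learning is possible, these tasks therefore avoid its quadratic worst case.

## 2 Problem Setup

**Providers and their graph.** Let $n\ge2$, and let $u$ be the uniform distribution on $[n]$. The sets in $\mathcal S$ are nonempty. A query to $S$ returns an independent sample from $p_S=p(\cdot\mid S)$. Following Kleinberg et al., $p_S$ is uniform on $S$ when $p(S)=0$. Queries may be adaptive.

Write $G$ for the co-occurrence graph and $G[U]$ for the subgraph induced on $U$. Every $S\in\mathcal S$ is a clique of $G$. For each edge $\{x,y\}$, fix a set $S_{xy}=S_{yx}\in\mathcal S$ containing it. The vertex connectivity $\kappa$ is the smallest number of vertices whose removal leaves a disconnected graph, with $\kappa=n-1$ for the complete graph.

**Tasks.** Testers and estimators have a fixed query budget and must succeed with probability at least $2/3$ on every input.

- *Estimating a property* $\phi$ means returning $\phi(p)$ within $\varepsilon$.
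- *Identity testing* to a known $q$ means distinguishing $p=q$ from $\mathrm{TV}(p,q)>\varepsilon$. *Uniformity testing* is the case $q=u$.
- *Closeness testing* is the same problem with both distributions unknown and accessed through $\mathcal S$. *Distance estimation* asks for $\mathrm{TV}(p,q)$ within $\varepsilon$ in that setting.

A task is *feasible* if a finite budget suffices for each $\varepsilon>0$, and a property is *estimable* if estimating it is feasible. An *exact sampler* returns a point with law exactly $p$. Its cost is the supremum over $p$ of its expected number of queries. Quantitative statements assume $0<\varepsilon\le1/100$, and all implicit constants are universal.

**Two simplifications.** An algorithm with error at most $1/6$ and expected cost at most $C$ has error at most $1/3$ when stopped after $6C$ queries. We may therefore bound expected costs.

It also suffices to prove upper bounds for distributions with full support. The response laws of $(1-\eta)p+\eta u$ converge to those of $p$ as $\eta\to0$, so the law of any fixed-length transcript converges in total variation. Our guarantees pass to the limit because the estimated quantities are continuous and the alternatives are defined by strict inequalities. For a sampler, the bound on expected cost passes to the limit, so it halts almost surely. It outputs each $x$ with probability at most $p(x)$, and hence with probability exactly $p(x)$.

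## 3 Exact Characterization of Testing and Estimation

Call $q$ a *rescaling* of $p$ if both have the same support $U$ and $q/p$ is constant on each connected component of $G[U]$. Rescalings cannot be detected by any query. The next theorem shows that they are the only obstruction to estimating a continuous property, even when the budget must be uniform over $p$.

**Theorem 3.1 (Graph criteria).** *For every family $\mathcal S$, the following hold.*

1. *A continuous function $\phi$ on the probability simplex is estimable if and only if it is invariant under rescalings.*
2. *A continuous, permutation-invariant $\phi$ is estimable if and only if it is constant on $\{p:|\operatorname{supp}p|\le n-\kappa\}$.*
3. *Identity testing to $q$ is feasible if and only if both $G$ and $G[\operatorname{supp}q]$ are connected.*
4. *Each of closeness testing, distance estimation, entropy estimation, and exact sampling at finite cost is feasible if and only if $G$ is complete.*

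Part 1 also decides when the distance to an arbitrary class of distributions can be estimated, which is the problem of tolerant testing.

**Necessity: rescalings have identical responses.** A set $S$ is a clique, so it meets at most one component of $G[U]$. If $q$ is a rescaling of $p$, it follows that $p_S=q_S$ for every $S$. An estimable property must therefore agree on $p$ and $q$.

**Sufficiency: close responses force close values.** Put $\rho(p,q)=\max_{S\in\mathcal S}\mathrm{TV}(p_S,q_S)$. For $x,y\in S$,

$$
|p(x)q(y)-p(y)q(x)|\le |p_S(x)q_S(y)-p_S(y)q_S(x)|\le\rho(p,q). \tag{1}
$$

The first inequality uses $p(x)=p(S)p_S(x)$. The second uses $ad-bc=(a-c)d-(b-d)c$ with $c+d\le1$.

Let $\phi$ be continuous and invariant under rescalings. We claim that for every $\varepsilon$ there is $\Delta>0$ such that $\rho(p,q)\le\Delta$ implies $|\phi(p)-\phi(q)|\le\varepsilon$. Otherwise, compactness and (1) give $p,q$ with $|\phi(p)-\phi(q)|\ge\varepsilon$ and

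$$
p(x)q(y)=p(y)q(x)\quad\text{on every edge }\{x,y\}.
$$

Let $U=\operatorname{supp}(p+q)$. The nonzero vectors $(p(x),q(x))$ are parallel within each component of $G[U]$. Hence the distributions $(1-t)p+tq$, for $0<t<1$, are rescalings of one another. Continuity gives $\phi(p)=\phi(q)$, a contradiction.

Now query every set often enough that, with probability $2/3$, all empirical response laws are within $\Delta/2$ of the true ones. Choose any $q$ whose response laws are within $\Delta/2$ of the empirical ones, and return $\phi(q)$. This proves part 1.

**Symmetric properties.** If $p$ has a rescaling other than itself, its support induces a disconnected graph and so has at most $n-\kappa$ points. This gives sufficiency in part 2.

For necessity, the case of complete $G$ follows from symmetry. Otherwise choose $U$ of size $n-\kappa$ with $G[U]$ disconnected, and let $a<|U|$ be the size of one component. Consider distributions with support $U$. By symmetry, $\phi$ is unchanged when any $a$ of their masses are multiplied by a common factor and the result is normalized.

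Given distinct $x,y\in U$, choose $A\subseteq U\setminus\{x,y\}$ of size $a-1$. Scaling $A\cup\{x\}$ by $c$ and then $A\cup\{y\}$ by $1/c$ multiplies $p(x)$ by $c$ and $p(y)$ by $1/c$. Such moves connect all distributions with support $U$. Thus $\phi$ is constant on them, and continuity and symmetry finish part 2.

**Identity testing.** Let $U=\operatorname{supp}q$. If $G[U]$ is disconnected, $q$ has a nontrivial rescaling. If $G[U]$ is connected but $G$ is not, mix $q$ with the uniform distribution on a component of $G$ that misses $U$. In both cases we obtain a different distribution with the same response laws.

Suppose both graphs are connected. By the preceding estimation argument, it suffices to show that $p^{(k)}\to p$ and $\rho(p^{(k)},q)\to0$ imply $p=q$. Passing to the limit gives $p(x)=p(S)q_S(x)$ for all $x\in S\in\mathcal S$. If $S$ meets $U$, then $p$ vanishes on $S\setminus U$. If $S$ misses $U$, then $p$ is constant on $S$. Connectivity of $G$ now forces $p=0$ outside $U$, and connectivity of $G[U]$ makes $p/q$ constant on $U$. Hence $p=q$.

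**Tasks that need a complete graph.** If $x$ and $y$ are not adjacent, all distributions with support $\{x,y\}$ have the same response laws, as Kleinberg et al. observed. This rules out every task in part 4. The converses are Theorems 4.1 and 5.1. ∎

## 4 Exact Simulation of Ordinary Samples

For $y\in S$, let $\Phi_{S,y}$ send every point of $S$ to $y$ and fix all other points. If $y$ is drawn from a distribution conditioned on $S$, this random map preserves that distribution. As in Xu (2026), we compose such maps on the right until the composition is constant.

We make two changes. Each new set is chosen after inspecting the current composition. We also enlarge the mass of one *anchor* point, so that the value of the composition there rarely changes.

**Theorem 4.1 (Exact sampling).** *If $G$ is complete, there is an exact sampler that makes $O(n)$ queries in expectation for every $p$.*

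The enlargement requires an estimate of the anchor's mass. We construct this estimate for every connected graph, since Section 5 needs that generality.

**Construction: a sweep toward the anchor.** Fix $b\in[n]$, and let $L_j$ be the set of points at distance $j$ from $b$. Start with $R_0=\{b\}$. While $R_{i-1}\ne[n]$, choose a point $x\notin R_{i-1}$ closest to $b$, say $x\in L_j$, and a neighbor $b_i\in L_{j-1}$. Set

$$
S_i=S_{b_ix},\qquad C_i=S_i\setminus R_{i-1},\qquad R_i=R_{i-1}\cup C_i .
$$

Because $S_i$ is a clique, $S_i\subseteq L_{j-1}\cup L_j$ and $C_i\subseteq L_j$. There are $k\le n-1$ such steps. Making $b_i$ the parent of every point in $C_i$ defines a shortest-path tree. Let $T_v$ be its subtree rooted at $v$.

Place one token on every point. For $i=k,k-1,\dots,1$, repeat the following move until $C_i$ holds no tokens.

> Let $K$ be the set of points in $C_i$ that hold a token. Remove one token from each of them and query $S_i$. If the answer lies in $K$, keep querying $S_i$ until it returns $b_i$, and place one token on $b_i$ for each of these further queries.

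Let $Z_b$ be the final number of tokens on $b$.

**Lemma 4.2 (Sweep).** *Suppose $G$ is connected and $p$ has full support. Then*

$$
\mathbb E[p(b)Z_b]=1,\qquad \operatorname{Var}(p(b)Z_b)\le4,
$$

*and the expected number of queries is at most $2\sum_v p(T_v)/p(v)$. If $G$ is complete, the sweep makes at most $n+Z_b$ queries, and*

$$
\mathbb E\,e^{-\theta p(b)Z_b}\le\frac1{1+\theta}\qquad(\theta\ge0). \tag{2}
$$

*Proof.* Give a token at $x$ the value $p(x)$. The total value is initially $1$ and finally $p(b)Z_b$.

A move removes value $p(K)$. With probability $p(K)/p(S_i)$, it creates a geometric number of tokens at $b_i$, with mean $p(S_i)/p(b_i)$. The created value therefore has mean $p(K)$ and second moment at most $2p(K)p(S_i)$.

Let $V_i$ be the value on $C_i$ when stage $i$ begins. Given the configuration at that time, the successive sets $K$ are determined and the moves are independent. The stage thus changes the total value by an amount with conditional mean zero and conditional variance at most $2V_ip(S_i)$.

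By induction from the leaves, the expected value that ever reaches $v$ is $p(T_v)$. Subtrees rooted in one layer are disjoint, so $\sum_{i:C_i\subseteq L_j}\mathbb EV_i\le1$. Orthogonality of martingale increments gives

$$
\operatorname{Var}(p(b)Z_b)\le2\sum_{j\ge1}\bigl(p(L_{j-1})+p(L_j)\bigr)\le4 .
$$

Each query can be charged to the removal or the creation of a token. The expected number of tokens ever placed on $v$ is $p(T_v)/p(v)$, which gives the cost bound.

If $G$ is complete, every $b_i$ equals $b$ and every stage consists of one move. The number of queries is then $k+Z_b-1$. Moreover, $Z_b=1+\sum_iY_i$, where the numbers $Y_i$ of created tokens are independent. A geometric variable with success probability $\beta$ has Laplace transform $\beta/(e^s-1+\beta)\le\beta/(s+\beta)$. Since $S_i\subseteq R_i$,

$$
\mathbb E\,e^{-\theta p(b)Y_i}
\le1-\frac{\theta p(C_i)}{1+\theta p(S_i)}
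\le1-\frac{\theta p(C_i)}{1+\theta p(R_i)}
=\frac{1+\theta p(R_{i-1})}{1+\theta p(R_i)} .
$$

The product telescopes to $(1+\theta p(b))/(1+\theta)$. Multiplying by $e^{-\theta p(b)}\le1/(1+\theta p(b))$ proves (2). ∎

For the rest of this section, $G$ is complete.

**Algorithm 1: Exact sampling from an anchor $b$**

1. Let $M$ be the sum of three independent copies of $Z_b$. Set $F\leftarrow\mathrm{id}_{[n]}$.
2. While $F$ is not constant:
   - Choose $x$ with $F(x)\ne F(b)$. Query $S=S_{bx}$ and call the answer $Y$.
   - Set $y\leftarrow b$. If $F(Y)\ne F(b)$, run $\mathrm{Coin}(S)$, and on heads set $y\leftarrow Y$.
   - Set $F\leftarrow F\circ\Phi_{S,y}$.
3. Let $X$ be the value of $F$. If $X\ne b$, return it. If $X=b$, return it with probability $1/M$, and otherwise go back to line 1.

$\mathrm{Coin}(S)$ repeats the following until it stops. With probability $1/M$, return heads. Otherwise query $S$, and return tails if the answer is $b$.

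**Step 1: each update preserves a tilted law.** Condition on $M$. Let $w$ agree with $p$ except that $w(b)=Mp(b)$, and put $\pi=w/w([n])$. With $\beta=p(b)/p(S)$, the heads probability $h_S$ and the expected number $e_S$ of coin queries satisfy

$$
h_S=\tfrac1M+\bigl(1-\tfrac1M\bigr)(1-\beta)h_S,\qquad
e_S=\bigl(1-\tfrac1M\bigr)\bigl(1+(1-\beta)e_S\bigr).
$$

Therefore

$$
h_S=\frac{p(S)}{w(S)},\qquad e_S=(M-1)h_S. \tag{3}
$$

If the coin were run in every iteration, $y$ would equal each $z\in S\setminus\{b\}$ with probability $p(z)/w(S)$, and so would have law $\pi_S$. Skipping the coin when $F(Y)=F(b)$ does not affect $F\circ\Phi_{S,y}$.

Let $F_t$ be the map after $t$ iterations, and put $\mu_t(c)=\pi(F_t^{-1}(c))$. Then

$$
\mu_{t+1}(c)=\pi\bigl(F_t^{-1}(c)\setminus S\bigr)+\pi(S)\mathbf 1\{F_t(y)=c\}.
$$

Its conditional expectation is $\mu_t(c)$, however $S$ was selected from the past. Thus $\mu_t$ is a martingale in the probability simplex, with $\mu_0=\pi$.

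**Step 2: the maps coalesce quickly.** Let $J$ count the iterations in which $F(b)$ changes. These are exactly the iterations in which the coin returns heads. In each of them, one coordinate of $\mu_t$ falls by at least $\pi(b)$ and another rises by at least $\pi(b)$. Hence

$$
2\pi(b)^2\,\mathbb EJ\le\sum_t\mathbb E\|\mu_{t+1}-\mu_t\|_2^2\le1 .
$$

Every other iteration strictly enlarges $\{x:F(x)=F(b)\}$. The loop therefore ends almost surely, after at most $n(J+1)$ iterations. Its final measure is the point mass at $X$, so bounded convergence gives $X\sim\pi$.

By (3), the coins use $(M-1)\mathbb EJ$ queries in expectation. Put $W=Mp(b)$, so that $1/\pi(b)\le1+1/W$. The expected cost of the loop is at most

$$
n+\frac{n+M}{2}\Bigl(1+\frac1W\Bigr)^2. \tag{4}
$$

**Step 3: removing the tilt.** Given $M$, one pass through the algorithm returns $x$ with probability $p(x)/w([n])$. The returned point therefore has law exactly $p$. Since $\mathbb EW=3$, Jensen's inequality shows that a pass succeeds with probability at least $\mathbb E[1/(1+W)]\ge1/4$.

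By (2), $\mathbb Ee^{-\theta W}\le(1+\theta)^{-3}$. Consequently,

$$
\mathbb EW^{-1}\le\int_0^\infty\frac{d\theta}{(1+\theta)^3}=\frac12,\qquad
\mathbb EW^{-2}\le\int_0^\infty\frac{\theta\,d\theta}{(1+\theta)^3}=\frac12 .
$$

The expectation of (4) is thus at most $\frac94n+\frac{11}{4p(b)}$. Including the three sweeps, a pass costs at most $6(n+1/p(b))$. The passes are i.i.d., so Wald's identity bounds the expected cost of Algorithm 1 by

$$
24\bigl(n+1/p(b)\bigr). \tag{5}
$$

**Step 4: finding an anchor.** Consider the following walk. From $x$, choose $z$ uniformly in $[n]$. If $z\ne x$, query $S_{xz}$ and move to $z$ only if the answer is $z$.

For $z\ne x$, the transition probability is $p(z)/(n\,p(S_{xz}))$. The walk is therefore reversible for $p$, and every row of its transition matrix dominates $p/n$. After $n$ steps from any start, its law dominates $(1-1/e)p$.

Let $b$ be the endpoint of these $n$ steps. Run a sweep toward $b$, aborting once more than $4n$ tokens are on $b$. Accept $b$ if $Z_b\le4n$, and otherwise start afresh. Each attempt makes at most $6n$ queries.

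For $b\sim p$ we have $\mathbb EZ_b=n$. By Markov's inequality, an attempt succeeds with probability at least $\frac34(1-1/e)>0.47$. On the other hand, (2) gives

$$
\Pr(Z_b\le4n\mid b)\le e\,\mathbb E\bigl[e^{-Z_b/(4n)}\mid b\bigr]\le4en\,p(b).
$$

The accepted anchor therefore satisfies $\mathbb E[1/p(b)]\le4en/0.47<24n$. Together with (5), this proves Theorem 4.1. ∎

Taking the empirical distribution of $O(n/\varepsilon^2)$ exact samples learns $p$ with $O(n^2/\varepsilon^2)$ queries. This matches the lower bound of Kleinberg et al. without logarithmic factors.

## 5 Testing and Estimation without Learning

The sampler finds a typical point, and the sweep measures its mass. On a complete graph, a sweep toward $X$ costs at most $n+1/p(X)$ in expectation. Since $\mathbb E_{X\sim p}[1/p(X)]=n$, both operations have linear cost.

**Theorem 5.1 (Upper bounds).** *If $G$ is connected with diameter $D$, uniformity can be tested with $O(nD/\varepsilon^2)$ queries. If $G$ is complete, the following numbers of queries suffice.*

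| Task | Queries |
|---|---|
| Identity or closeness testing | $O(n/\varepsilon^2)$ |
| Distance estimation | $O(n\log^2(1/\varepsilon)/\varepsilon^2)$ |
| Entropy estimation | $O(n\log^2n/\varepsilon^2)$ |
| Learning $p$ within total variation $\varepsilon$, up to a permutation | $O(n\log^2n/\varepsilon^4)$ |

The last row estimates all symmetric properties that are $1$-Lipschitz in total variation simultaneously.

We use the following standard way to divide queries between drawing points and examining them. Appendix A proves it.

**Lemma 5.2.** *Let $X$ be random and $g(X)\in[0,1]$. Suppose that, given $X$ and any integer $m\ge1$, we can generate independent estimates $\widehat g_m$ with*

$$
\mathbb E\bigl[(\widehat g_m-g(X))^2\mid X\bigr]\le49/m .
$$

*There are procedures with error probability at most $1/6$ that (a) distinguish $\mathbb Eg(X)=0$ from $\mathbb Eg(X)>\varepsilon$, and (b) estimate $\mathbb Eg(X)$ within $\varepsilon$.*

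*Suppose in addition that drawing $X$ has expected cost at most $B$, and that $\widehat g_m$ has expected cost at most $Bm$, averaged over $X$. Then the expected costs of the procedures are $O(B/\varepsilon^2)$ and $O(B\log^2(1/\varepsilon)/\varepsilon^2)$, respectively.*

We also use the inequality

$$
|\min(1,ra)-\min(1,r)|\le|a-1|\qquad(r\ge0,\ a>0). \tag{6}
$$

It holds because $\min(1,ra)$ lies between $\min(1,r)$ and $a\min(1,r)$.

**Step 1: uniformity.** Draw $X\sim u$ and put $g(X)=1-\min(1,np(X))$, so that $\mathbb Eg(X)=\mathrm{TV}(p,u)$. Let $A$ be the sum of $m$ independent copies of $Z_X$, and set $\widehat g_m=1-\min(1,nm/A)$.

Apply (6) with $r=nm/A$ and $a=p(X)A/m$. By Lemma 4.2, the mean squared error is at most $4/m$ for every $p$. When $p=u$, the expected cost of a sweep is at most

$$
2\sum_v|T_v|=2\sum_x\bigl(1+\operatorname{dist}(x,X)\bigr)\le2n(1+D).
$$

Run the test in Lemma 5.2(a), and reject if it exceeds six times its expected cost under $u$. The cutoff adds at most $1/6$ to the error under $u$, and it cannot increase the error under an alternative.

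**Step 2: closeness and distance.** Now let $G$ be complete. Draw $X\sim p$ by Theorem 4.1, and put

$$
r=q(X)/p(X),\qquad g(X)=1-\min(1,r).
$$

Then $\mathbb Eg(X)=\mathrm{TV}(p,q)$. A full sweep under $q$ may be expensive, so we let the sweeps under $p$ set its budget.

Let $A$ be the total of $m$ sweeps toward $X$ under $p$. Let $A'_j$ be the total of the first $j$ sweeps toward $X$ under $q$, with $A'_0=0$. Define

$$
I=\max\{0\le j\le m:A'_j\le A\},\qquad \widehat g_m=1-I/m .
$$

To compute $I$, stop the sweeps under $q$ as soon as their running total exceeds $A$. Altogether this takes at most $2(mn+A)$ queries, which is at most $4mn$ in expectation.

Condition on $X$, and put $\Gamma=\max_{j\le m}|q(X)A'_j-j|$. Doob's $L^2$ inequality and Lemma 4.2 give $\|\Gamma\|_2\le4\sqrt m$. We always have $I\le q(X)A+\Gamma$. If $I<m$, we also have $I+1>q(X)A-\Gamma$. Hence

$$
|I-\min(m,q(X)A)|\le\Gamma+1 .
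$$

Applying (6) with $a=p(X)A/m$ gives

$$
\|\widehat g_m-g(X)\|_2\le\frac{4\sqrt m+1}{m}+\frac2{\sqrt m}\le\frac7{\sqrt m}.
$$

Lemma 5.2 with $B=O(n)$ proves the bounds for closeness and distance. Identity testing follows by simulating the queries to the known $q$.

**Step 3: entropy.** Write $\ell(x)=\log(1/p(x))$, so the entropy is $\mathbb E\ell(X)$ for $X\sim p$. Since there are only $n$ points,

$$
\Pr(\ell(X)>\log n+t)\le e^{-t}, \tag{7}
$$

and therefore $\mathbb E\ell(X)^2=O(\log^2n)$.

Draw one anchor $b\sim p$. By Chebyshev's inequality, the logarithm of the average of $O(1/\varepsilon^2)$ sweeps is within $\varepsilon/8$ of $\ell(b)$ with probability at least $0.99$.

For $x\ne b$, query $S_{bx}$ until $x$ appears, and let $U$ count the appearances of $b$. Then $\Pr(U\ge j)=a^j$, where $a=p(b)/(p(b)+p(x))$. For the harmonic numbers $H_j$, with $H_0=0$,

$$
\mathbb EH_U=\sum_{j\ge1}\frac{a^j}{j}=-\log(1-a),
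$$

$$
\mathbb EH_U^2=\sum_{j\ge1}a^j\Bigl(\frac{2H_{j-1}}j+\frac1{j^2}\Bigr)=\log^2(1-a)+\sum_{j\ge1}\frac{a^j}{j^2}.
$$

Obtain $U'$ from an independent run with $b$ and $x$ exchanged. Put $\Lambda(x)=H_U-H_{U'}$ and $\Lambda(b)=0$. Given $b$ and $x$, this variable has mean $\ell(x)-\ell(b)$, variance at most $\pi^2/3<4$, and expected cost at most $1/p(x)+1/p(b)$.

Given $b$, the variable $\Lambda(X)$ with a fresh $X\sim p$ thus has variance $O(\log^2n)$. Average $O(\log^2n/\varepsilon^2)$ copies and add the estimate of $\ell(b)$. The result is within $\varepsilon$ of the entropy with probability at least $5/6$. Each copy costs $O(n)$ queries in expectation over $b$ and $X$.

**Step 4: learning up to a permutation.** Let $\nu_p$ be the law of $\ell(X)$, and let $W_1$ denote Wasserstein distance on the line. By (7), the empirical law $\nu_m$ of $m$ independent copies satisfies

$$
\mathbb EW_1(\nu_m,\nu_p)\le\int_0^\infty\sqrt{\frac{\Pr(\ell(X)>t)}m}\,dt\le\frac{\log n+2}{\sqrt m}.
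$$

Draw $m=O(\log^2n/\varepsilon^2)$ points. For each, estimate $\ell(X)$ by the estimate of $\ell(b)$ plus an average of $O(1/\varepsilon^2)$ copies of $\Lambda(X)$. The total expected cost is $O(n\log^2n/\varepsilon^4)$.

With suitable constants, Markov's inequality shows that the empirical law $\widehat\nu$ of these estimates satisfies $W_1(\widehat\nu,\nu_p)\le\varepsilon/2$ with probability at least $5/6$. Return any distribution $q$ with $W_1(\widehat\nu,\nu_q)\le\varepsilon/2$.

The $\ell_1$ distance between the sorted vectors of $p$ and $q$ is the supremum of $\sum_x[f(p(x))-f(q(x))]$ over $1$-Lipschitz $f$ with $f(0)=0$. For such $f$,

$$
\sum_xf(p(x))=\int e^tf(e^{-t})\,d\nu_p(t),
$$

and the integrand is $2$-Lipschitz. The sorted vectors are therefore within total variation $W_1(\nu_p,\nu_q)\le\varepsilon$. This completes the proof of Theorem 5.1. ∎

## 6 Matching Lower Bounds

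We arrange the points in a chain of blocks. A query that crosses between two blocks contains just one point of the second, so it says little about their relative weights. This is the dilution effect behind the learning lower bound of Kleinberg et al.

**Construction of the hard family.** For $1\le D\le n-1$, split $[n]$ into blocks $B_0,\dots,B_D$ whose sizes differ by at most one. Each has at least $n/(2(D+1))$ points. Define

$$
\mathcal S_D=\{B_i\cup\{y\}:0\le i<D,\ y\in B_{i+1}\}\cup\{B_D\}.
$$

Its co-occurrence graph has diameter $D$, and is complete when $D=1$.

**Theorem 6.1 (Lower bounds).** *Let $n\ge4$. Uniformity testing with $\mathcal S_D$ requires $\Omega(nD/\varepsilon^2)$ queries. With $\mathcal S_1$:*

- *closeness testing, distance estimation, and learning up to a permutation require $\Omega(n/\varepsilon^2)$ queries;*
- *entropy estimation requires $\Omega(n\log^2n/\varepsilon^2)$ queries;*
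- *every exact sampler has cost $\Omega(n)$.*

**Step 1: information in one query.** Suppose two response laws on $B_i\cup\{y\}$ agree when conditioned on $B_i$, and give $y$ odds $r/s$ and $1/s$, respectively. Bounding KL divergence by $\chi^2$ divergence gives

$$
\mathrm{KL}\le\frac{s(r-1)^2}{(s+r)^2}\le\frac{(r-1)^2}{s}. \tag{8}
$$

If every query has divergence at most $\gamma$, the chain rule bounds the divergence of an adaptive $T$-query transcript by $T\gamma$. A successful test needs total variation at least $1/3$ between the two transcript laws. Pinsker's inequality then gives $T\ge2/(9\gamma)$.

**Step 2: a gradual tilt.** Let $\delta=100\varepsilon\le1$. Put $f(x)=1+\delta i/D$ on $B_i$, and let $p$ be proportional to $f$. The average of $f$ is at most $2$, and $\min_c\sum_{i=0}^D|i-c|\ge D(D+1)/4$. Therefore

$$
\mathrm{TV}(p,u)\ge\frac1{4n}\cdot\frac n{2(D+1)}\cdot\frac\delta D\cdot\frac{D(D+1)}4=\frac\delta{32}>3\varepsilon .
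$$

A query to $B_D$ has the same law under $p$ and $u$. For every other query, (8) applies with $s=|B_i|$ and $0\le r-1\le\delta/D$. Thus $\gamma\le4\delta^2/(nD)$, which proves the uniformity bound. For $D=1$, an algorithm for any task in the first bullet would also distinguish $p$ from $u$.

**Step 3: entropy and sampling.** Let $D=1$. Let $p^t$ put mass $t$ on one point of $B_0$ and spread the rest uniformly over $B_1$. Its entropy is $h(t)+(1-t)\log|B_1|$, where $h$ is binary entropy.

For $0<\delta\le1/4$, the entropies of $p^{1/2+\delta}$ and $p^{1/2}$ differ by at least $\delta\log|B_1|$. A query to $B_1$ does not distinguish them. For the other queries, (8) applies with $s=|B_1|$ and $r=(1-2\delta)/(1+2\delta)$, giving $\gamma\le16\delta^2/|B_1|$. Taking $\delta=3\varepsilon/\log|B_1|$ proves the entropy bound.

Finally, a constant number of exact samples distinguishes $p^{3/4}$ from $p^{1/2}$ with error at most $1/6$. A sampler of cost $C$ therefore gives a test with $O(C)$ queries. Taking $\delta=1/4$ shows that $C=\Omega(n)$. ∎

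## 7 Scope and Limitations

The criteria in Theorem 3.1 apply to each family of providers. The query bounds are optimal in the worst case over families, and a particular family may be much cheaper. For example, uniformity testing needs only $O(\sqrt n/\varepsilon^2)$ queries when $[n]\in\mathcal S$.

Two upper bounds do not match our lower bounds. Distance estimation leaves a factor of $\log^2(1/\varepsilon)$, and learning up to a permutation leaves a factor of $\log^2n/\varepsilon^2$. We do not characterize discontinuous properties or non-tolerant testing of arbitrary classes.

The criterion for identity testing to a reference with zeros uses the convention that a set of zero mass returns a uniform point. All results assume known provider sets and exact conditional responses.

## Appendix

### Relation to Established Tools

Backward composition of stationary maps is coupling from the past (Propp and Wilson, 1996). Its pairwise form is due to Fotakis et al. (2022), and the distribution-free analysis is due to Xu (2026). The martingale in Section 4 is the familiar one for the dual voter model.

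Fotakis et al. also reweight the target and undo the change by rejection. They flatten the distribution, whereas we enlarge one atom. Artificial atoms appear in Brockwell and Kadane (2005) and Lee et al. (2014). Our coin is the two-coin method described by Gonçalves et al. (2017). Kleinberg et al. (2026) use a Markov chain for their general learning bound, and we claim no novelty for the walk that proposes an anchor.

Assigning each point to the first set that covers it follows Karp et al. (1989). Testing and estimating from samples together with their probabilities follows the dual-access approach of Canonne and Rubinfeld (2014). The harmonic estimator is inverse binomial sampling (DeGroot, 1959). The comparison of sorted vectors uses the relative earthmover distance of Valiant and Valiant (2011). The separation argument in Section 3 parallels Xu's learnability criterion, and its edge equations define the binomial edge ideal of Herzog et al. (2010).

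The new ingredients are the token sweep with its distribution-free variance and lower-tail bounds, the linear bound on anchored coalescence, and the resulting criteria and optimal rates.

### A Proof of Lemma 5.2

Part (a) uses the work-investment strategy of Levin (1987), which is common in conditional testing. Part (b) is multilevel Monte Carlo (Giles, 2008).

**Testing.** Put $t_j=2^j\varepsilon/2$ for those $j\ge0$ with $t_j<1$. Then

$$
\mathbb Eg(X)=\int_0^1\Pr(g(X)>t)\,dt\le t_0+\sum_jt_j\Pr(g(X)>t_j).
$$

If $\mathbb Eg(X)>\varepsilon$, it follows that $\sum_j2^j\Pr(g(X)>t_j)>1$. Since $\sum_{j\ge0}2^j3^{-j-1}=1$, some level $j$ satisfies $\Pr(g(X)>t_j)>3^{-j-1}$.

At each level $j$, draw $3^{j+2}$ points. With $m=\lceil784/t_j^2\rceil$, one estimate $\widehat g_m$ has error greater than $t_j/2$ with probability at most $1/4$. For each point, take the median of $O(j+1)$ estimates, reducing this probability to $6^{-j}/200$. Reject if any median at any level $j$ exceeds $t_j/2$.

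All medians are accurate except with probability at most $\sum_j3^{j+2}6^{-j}/200\le0.09$. Under the null, the test then accepts. Under the alternative, the level identified above contains a point with $g(X)>t_j$ except with probability $e^{-3}$, and the test then rejects. The error is below $1/6$ in both cases. The expected cost is

$$
O\Bigl(\frac B{\varepsilon^2}\sum_{j\ge0}(j+1)(3/4)^j\Bigr)=O(B/\varepsilon^2).
$$

**Estimation.** Let $L=\lceil\log_2(196/\varepsilon^2)\rceil$, so that $|\mathbb E\widehat g_{2^L}-\mathbb Eg(X)|\le\varepsilon/2$. Define $\Delta_0=\widehat g_1$ and $\Delta_l=\widehat g_{2^l}-\widehat g_{2^{l-1}}$, where both estimates in a difference use the same $X$. The triangle inequality gives $\|\Delta_l\|_2\le17\cdot2^{-l/2}$.

For each $l\le L$, average $N_l=\lceil7000(L+1)2^{-l}/\varepsilon^2\rceil$ independent copies of $\Delta_l$, and add the averages. The sum has mean $\mathbb E\widehat g_{2^L}$ and variance at most $289\varepsilon^2/7000$. By Chebyshev's inequality, it is within $\varepsilon$ of $\mathbb Eg(X)$ with probability at least $5/6$. Its expected cost is

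$$
O\Bigl(B\sum_{l\le L}2^lN_l\Bigr)=O\bigl(B\log^2(1/\varepsilon)/\varepsilon^2\bigr).\qquad∎
$$
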